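# Estimating the diffusion parameter first: drift-free inference for sampled small diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the diffusion parameter of a small diffusion, observed at $n$ equally spaced times, can be estimated with no model for the drift, and at what cost. If the drift is smooth and the dispersion $\varepsilon$ is polynomially small, there is no cost. If the drift has Hölder smoothness $s>1$, the parametric asymptotic variance is attainable if and only if $\varepsilon n^{s+1/4}\to\infty$. Our main result concerns analytic drifts and $\varepsilon=e^{-\lambda n}$. The Fisher information at time $t$ is then multiplied by a factor $w_\lambda(t)$, determined by a constrained Green energy problem. We prove the information bound and give an estimator attaining it. The factor vanishes near both ends of the observation period, and vanishes identically from a critical value $\lambda_c$ on. For $\lambda>\lambda_c$ no consistent estimator exists. We also give drift-free tests and a closed formula for $w_\lambda$ when the drift is holomorphic in a tube.

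## 1. Introduction

Let $X$ be a $d$-dimensional process solving
$$
dX_t=b(X_t)\,dt+\varepsilon\sigma(X_t,\beta)\,dW_t,\qquad t\in[0,1],\qquad X_0=x_0. \tag{1}
$$
Here $W$ is a standard Wiener process, and $x_0$ and $\varepsilon=\varepsilon_n\to0$ are known. The coefficient $\sigma$ is known up to a parameter $\beta$ in a compact convex set $\Theta\subset\mathbb R^q$. The drift $b$ is an unknown function. We observe $X$ at the times $t_k=k/n$, $0\le k\le n$.

The theory is well developed for a parametric drift $b(\cdot,\alpha)$. Sørensen and Uchida [16] estimated $(\alpha,\beta)$ under $(\varepsilon\sqrt n)^{-1}=O(1)$. Gloter and Sørensen [6] needed only $(\varepsilon n^\rho)^{-1}=O(1)$ for some $\rho>0$, and Guy, Larédo and Vergu [7] removed the balance condition. Kawai and Uchida [10] split the optimization into steps, estimating $\alpha$ first and $\beta$ second. All these estimators of $\beta$ have the same asymptotic covariance $I_\sigma^{-1}$, and all use the residuals of a correctly specified drift.

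The first step in [10] estimates $\alpha$ with no knowledge of $\beta$. The reverse order is harder. For fixed $\varepsilon$ the drift can be ignored [5], but here the drift part of an increment has size $1/n$ and can be far larger than the noise part $\varepsilon/\sqrt n$. A contrast built from raw increments is proposed in [10] for $\rho<1/2$, and we show in Section 5 that it requires $\rho<1/4$. The recent preliminary estimator of Ning and Shimizu [11] uses raw increments under $n\varepsilon^3\to\infty$. We therefore ask:

*How small can $\varepsilon$ be if $\beta$ is to be estimated first, without a drift model, and how much information is lost?*

The answer has three parts.

1. Under the assumptions of [10], a single drift-free estimator attains $I_\sigma^{-1}$ for every $\rho>0$ (Theorem 1).
2. For drifts of smoothness $s>1$, this is possible exactly when $\varepsilon n^{s+1/4}\to\infty$. For $\varepsilon=n^{-\rho}$ with $s+1/4\le\rho<s+1/2$, the optimal error is $n^{2\rho-2s-1}$ (Theorems 1 and 2).
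3. For analytic drifts and $\varepsilon=e^{-\lambda n+o(n)}$, the optimal covariance is obtained by inserting a weight $w_\lambda(t)\in[0,1]$ into the integral defining $I_\sigma$. Beyond a finite $\lambda_c$, no two values of $\beta$ can be told apart (Theorems 3 and 4).

The third regime does not occur with a parametric drift [7]. Its scale is relevant in examples: the epidemic simulations of [10] have a polynomial drift, $\varepsilon=10^{-4}$ and, in two designs, $n=10$ and $30$. This gives $n^{-1}\log(1/\varepsilon)\approx0.92$ and $0.31$.

Several ideas come from elsewhere. Projecting out the mean before estimating a variance goes back to Patterson and Thompson [12]. Theorems 1 and 2 are diffusion counterparts of regression results of Hall, Kay and Titterington [8] and of Wang, Brown, Cai and Levine [18], whose moment matching we use. Energy problems with an upper constraint were introduced by Rakhmanov [14] and developed by Dragnev and Saff [3]. Beckermann and Gryson [1] used them for rational functions, and Johansson [9] for discrete Coulomb gases. Displacement equations are used to bound singular values in [2]. The loss near the endpoints is a statistical form of Runge's phenomenon, for which see [13]. We know of no earlier information bound of this kind, for diffusions or for regression.

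Section 2 fixes the setting. Section 3 presents the estimators and lower bounds, Section 4 treats tests, and Section 5 gives two examples. The proofs are collected in Section 6.

## 2. Notation and assumptions

Put $a=\sigma\sigma^\top$. Since only $a$ affects the law of $X$, we take $\sigma=a^{1/2}$. We write $\partial_i$ for the derivative in the $i$th component of $\beta$, and $P_{b,\beta}$ for the law of the sample. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The space $C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, the last being Hölder of exponent $s+1-\lceil s\rceil$. Constants $c,C>0$ do not depend on $n$.

The *path* $x^b$ of a Lipschitz drift $b$ is the solution of (1) with $\varepsilon=0$. Fix a Lipschitz drift $b_0$, its path $x=x^{b_0}$, and $\beta_0\in\operatorname{Int}\Theta$. For $w:[0,1]\to[0,1]$, define
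$$
I^{ij}(w)=\frac12\int_0^1w(t)\operatorname{tr}\big[a^{-1}(\partial_ia)\,a^{-1}(\partial_ja)\big](x_t,\beta_0)\,dt .
$$
Thus $I(1)=I_\sigma$. We use the following conditions.

**[A1]** $a$ is positive definite, and $\sigma$ and $a^{-1}$ are bounded with bounded derivatives of all orders.

**[A2]$_w$** $I(w)$ is non-singular. If $a(x_t,\beta)=a(x_t,\beta_0)$ for almost every $t$ with $w(t)>0$, then $\beta=\beta_0$.

**[A3]** $b_0$ has bounded derivatives of all orders $\ge1$, and $t\mapsto x_t$ is injective on $[0,1]$.

**[B]** $n^{-1}\log(1/\varepsilon)\to\lambda\in[0,\infty]$.

**Remark 1.** Condition [A3] is used only for lower bounds. Since $\sup_t|X_t-x_t|\to0$ in probability, the upper bounds need the regularity of the coefficients only near the path. They therefore apply under the local assumptions of [10].

A sequence $(b_n,\beta_n)$ is *admissible* if the $b_n$ are uniformly Lipschitz, $x^{b_n}\to x$ uniformly, and $\beta_n\to\beta_0$. Our limit theorems hold under $P_{b_n,\beta_n}$ along such sequences, so they are locally uniform.

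We say that $\beta_n$ is *confounded with $\beta_0$ in a class $\mathcal B$* if there are $\delta_n\to0$ and priors $\pi_n,\pi_n'$ on $\{b\in\mathcal B:\|b-b_0\|_{C^1}\le\delta_n\}$ such that
$$
\Big\|\int P_{b,\beta_n}\,\pi_n'(db)-\int P_{b,\beta_0}\,\pi_n(db)\Big\|_{TV}\to0 .
$$
In that case the two maximal error probabilities of any test between $\beta_0$ and $\beta_n$ sum to at least $1-o(1)$.

## 3. Drift-free estimation

Define $Y,m^b\in(\mathbb R^d)^n$ by
$$
Y_k=\varepsilon^{-1}\sqrt n\,(X_{t_k}-X_{t_{k-1}}),\qquad m^b_k=\varepsilon^{-1}\sqrt n\,(x^b_{t_k}-x^b_{t_{k-1}}).
$$
An $n\times n$ matrix acts on such vectors through the index $k$. A *filter with profile $w$* is a sequence of non-random orthogonal projections $\Pi$ of $\mathbb R^n$ such that

- **(F1)** $\sum_{j,k}\Pi_{jk}^2(t_j-t_k)^2=O(1)$;
- **(F2)** $\varepsilon\operatorname{rank}(\mathrm{Id}-\Pi)=o(\sqrt n)$;
- **(F3)** $n^{-1}\sum_k\Pi_{kk}f(t_k)\to\int_0^1fw\,dt$ for every continuous $f$.

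Let $\hat\beta_n$ minimize over $\Theta$ the contrast
$$
U_n(\beta)=\sum_{k=1}^n\Big\{\Pi_{kk}\log\det a(X_{t_{k-1}},\beta)+(\Pi Y)_k^\top a^{-1}(X_{t_{k-1}},\beta)(\Pi Y)_k\Big\}.
$$

**Lemma 1.** Assume [A1] and [A2]$_w$, and let $\Pi$ be a filter with profile $w$. Let $(b_n,\beta_n)$ be admissible, and put $B_n=|\Pi m^{b_n}|^2$. If $B_n=o(n)$, then $\hat\beta_n-\beta_n=O_P(n^{-1/2}+B_n/n)$. If $B_n=o(\sqrt n)$, then
$$
\sqrt n(\hat\beta_n-\beta_n)\xrightarrow{d}N_q(0,I(w)^{-1}).
$$

### 3.1. Block estimator

Choose positive integers $p,\kappa\le1+\log n$ and put $\ell=p\kappa\lceil\varepsilon\sqrt n\rceil$.

**Step 1.** Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, joining any remainder to the last block.

**Step 2.** Let $\Pi$ subtract, on each block, the least squares polynomial in $k$ of degree less than $p$.

**Step 3.** Minimize $U_n$.

Put $r_n=\varepsilon^{-2}n^{-2s-1}$.

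**Theorem 1.** Assume [A1] and [A2]$_1$. Let $s\ge1$, and let $(b_n,\beta_n)$ be admissible with $b_n$ bounded in $C^s$ on a neighbourhood of the path $x$. Then $\sqrt n(\hat\beta_n-\beta_n)\xrightarrow{d}N_q(0,I_\sigma^{-1})$ in each of these cases:

1. $\varepsilon n^{s+1/4}\to\infty$, $p=\lceil s\rceil$, and $\kappa\to\infty$ so slowly that $\kappa^{2s}\sqrt n\,r_n\to0$;
2. $(\varepsilon n^\rho)^{-1}=O(1)$ for some $\rho<s+1/4$, and $p=\kappa=\lceil\log n\rceil$.

If $\varepsilon\sqrt n\to0$ and $r_n\to0$, the choice $p=\lceil s\rceil$, $\kappa=2$ gives $\hat\beta_n-\beta_n=O_P(n^{-1/2}+r_n)$.

The estimator in case 2 depends on neither $s$ nor $\rho$. For a $C^\infty$ drift it covers every $\rho>0$.

**Theorem 2.** Assume [A1] and [A3]. Let $s>1$, $L,\gamma>0$ and $\varepsilon n^{s+1/4}=O(1)$. There is $c_0>0$ such that every sequence with $|\beta_n-\beta_0|\le c_0\min(r_n,n^{-\gamma})$ is confounded with $\beta_0$ in $\{b:\|b-b_0\|_{C^s}\le L\}$.

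In particular, no estimator $\beta_n^*$ makes $\sqrt n(\beta_n^*-\beta_n)$ converge to one law along all admissible sequences in this class. The rate $r_n$ is optimal whenever it is polynomially small.

### 3.2. Spectral estimator

Let $D\ne\mathbb C$ be a simply connected domain that contains $[0,1]$ and is symmetric about the real axis. Let $\phi$ map $D$ conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$. Then $\phi$ is real and increasing on $[0,1]$. For $f=\sum_{i\ge0}c_i\phi^i$, define the Hardy seminorm by $\|f\|_D^2=\sum_{i\ge1}|c_i|^2$. It is finite if $f$ extends to a bounded holomorphic function on $D$. Hence the path of any real analytic drift has finite seminorm for some $D$.

The Green function and Green potential are
$$
g(z,u)=\log\Big|\frac{1-\phi(z)\phi(u)}{\phi(z)-\phi(u)}\Big|,\qquad G\mu(z)=\int_0^1g(z,u)\mu(u)\,du .
$$
On $\mathcal M=\{\mu\in L^2[0,1]:0\le\mu\le1\}$, define
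$$
\mathcal E_\lambda(\mu)=\int_0^1(G\mu-2\lambda)\,\mu\,dt,\qquad\text{and put}\qquad\lambda_c=\max_{0\le t\le1}\int_0^1g(t,u)\,du .
$$

**Proposition 1.** For $0\le\lambda<\infty$, the functional $\mathcal E_\lambda$ has a unique minimizer $\mu_\lambda$ in $\mathcal M$. Put $w_\lambda=1-\mu_\lambda$. Then $w_0\equiv1$, and $w_\lambda\equiv0$ if and only if $\lambda\ge\lambda_c$. For every $\lambda>0$, $w_\lambda$ vanishes almost everywhere near $0$ and near $1$.

The estimator is constructed as follows.

**Step 1.** With $\theta=n\varepsilon^{-2}$ and $(\Delta v)_k=v_k-v_{k-1}$, $v_0=0$, form the $n\times n$ matrices
$$
K_{jk}=\frac{\phi(t_j)\phi(t_k)}{1-\phi(t_j)\phi(t_k)},\qquad\mathcal K=\theta\,\Delta K\Delta^\top. \tag{2}
$$

**Step 2.** Let $\Pi$ project onto the eigenvectors of $\mathcal K$ with eigenvalue at most $1$.

**Step 3.** Minimize $U_n$.

The next two theorems are our main result.

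**Theorem 3.** Assume [A1], [B] with $\lambda<\lambda_c$, and [A2]$_{w_\lambda}$. Along every admissible sequence with $\sup_n\|x^{b_n}\|_D<\infty$,
$$
\sqrt n(\hat\beta_n-\beta_n)\xrightarrow{d}N_q\big(0,I(w_\lambda)^{-1}\big).
$$

**Theorem 4.** Assume [A1], [A3], [B] and $n\varepsilon\to0$. Fix any $\delta>0$, and let
$$
\mathcal B=\{b:\|b-b_0\|_{C^1}\le\delta,\ \|x^b-x\|_D\le\delta\}.
$$

1. Suppose that $\lambda<\infty$ and $I(w_\lambda)$ is non-singular. For all estimators $\beta_n^*$ and every bounded loss $\mathcal L\ge0$ with closed, convex, symmetric sublevel sets,
$$
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{b\in\mathcal B,\ |\beta-\beta_0|\le c/\sqrt n}\mathbb E_{b,\beta}\,\mathcal L\big(\sqrt n(\beta_n^*-\beta)\big)\ge\int\mathcal L\,dN_q\big(0,I(w_\lambda)^{-1}\big).
$$
2. If $\lambda<\infty$ and $I(w_\lambda)u=0$, then $\beta_0+u/\sqrt n$ is confounded with $\beta_0$ in $\mathcal B$. At $\lambda=\lambda_c$ this holds for every $u$.
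3. If $\lambda>\lambda_c$, every fixed $\beta\in\Theta$ is confounded with $\beta_0$ in $\mathcal B$.

### 3.3. Remarks for drift-free estimation

If $a$ and $x$ are real analytic, the identity theorem shows that [A2]$_1$ implies [A2]$_{w_\lambda}$ for all $\lambda<\lambda_c$. The problem then passes from the rate $\sqrt n$ to inconsistency at the single value $\lambda_c$.

If a parametric drift is available, it can be fitted afterwards by Step 3 of the Type I method in [10]. The analysis of that step uses only the $\sqrt n$-consistency of the value substituted for $\beta$. Theorem 1 thus reverses the order of estimation for every $\rho>0$, and the estimator of $\beta$ remains valid if the drift model is wrong.

The spectral estimator requires a choice of $D$. We do not study adaptation to $D$, or drifts rougher than Lipschitz.

## 4. Drift-free tests

Let $H_0$ state that the first $q_0$ components of $\beta$ vanish, and let $\mathcal V\subset\mathbb R^q$ be the corresponding subspace. Define
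$$
\Lambda_n=\min_{\Theta\cap\mathcal V}U_n-\min_\Theta U_n .
$$

**Theorem 5.** Assume the conditions of Lemma 1 with $B_n=o(\sqrt n)$. If $\beta_0\in\mathcal V$ and $\beta_n=\beta_0+u/\sqrt n$, then $\Lambda_n$ converges in law to $\chi^2_{q_0}$ with non-centrality $\min_{v\in\mathcal V}(u-v)^\top I(w)(u-v)$. If $\beta_0\notin\mathcal V$, then $\Lambda_n\to\infty$ in probability.

This applies with $w=1$ in cases 1 and 2 of Theorem 1, and with $w=w_\lambda$ under Theorem 3. The null distribution is that of the diffusion test in [10], but no drift has to be specified.

## 5. Examples

### 5.1. Model 1 (unfiltered increments)

Let $dX_t=\alpha\,dt+\varepsilon\sqrt\beta\,dW_t$ with $\alpha\neq0$ and $\varepsilon=n^{-\rho}$, $\rho<1/2$. The first contrast in Section 3.3 of [10] is $U_n$ with $\Pi=\mathrm{Id}$. With probability tending to one its minimizer is
$$
\frac1n\sum_kY_k^2=\beta_0\sum_k(W_{t_k}-W_{t_{k-1}})^2+\frac{2\alpha\sqrt{\beta_0}\,W_1}{n\varepsilon}+\frac{\alpha^2}{n\varepsilon^2}.
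$$
After multiplication by $\sqrt n$, the last term equals $\alpha^2n^{2\rho-1/2}$. So Proposition 1 of the arXiv version of [10], stated there without proof, fails for $1/4\le\rho<1/2$. Its assertion about $\beta$ holds for $\rho<1/4$, by Lemma 1 with $B_n=O(\varepsilon^{-2})$.

### 5.2. Model 2 (drift holomorphic in a tube)

Let $\mathcal T$ be the class of drifts that extend holomorphically to $\{z\in\mathbb C^d:|\operatorname{Im}z|<R_0\}$ with $|b|\le M_0$ there. The appropriate domain is the strip $D=\{|\operatorname{Im}t|<H\}$ with $H=R_0/M_0$. For this strip,
$$
\phi(t)=\tanh\frac{\pi t}{4H},\qquad g(t,u)=\log\coth\frac{\pi|t-u|}{4H},\qquad\lambda_c=2\int_0^{1/2}\log\coth\frac{\pi u}{4H}\,du .
$$

**Proposition 2.** For the strip and $0<\lambda<\lambda_c$,
$$
w_\lambda(t)=\frac2\pi\arctan\sqrt{\frac{\big(\cosh\frac{\pi r}H-\cosh\frac{\pi(t-1/2)}H\big)_+}{\cosh\frac\pi{2H}-\cosh\frac{\pi r}H}}, \tag{3}
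$$
where $r\in(0,1/2)$ is the unique value for which (3) satisfies $G(1-w_\lambda)(1/2)=\lambda$.

Only the window $|t-1/2|<r$ contributes to the information. It shrinks to the midpoint as $\lambda\uparrow\lambda_c$.

**Corollary 1.** Suppose that $\sigma$ depends only on $\beta$, and assume [A1], [A2]$_1$ and [B] with $\lambda>0$. If $\lambda<\lambda_c$, the spectral estimator is asymptotically normal, uniformly over $\mathcal T$, with covariance
$$
\Big(\int_0^1w_\lambda\,dt\Big)^{-1}I_\sigma^{-1}.
$$
All conclusions of Theorem 4 hold with $\mathcal B=\mathcal T$ and $b_0$ a constant vector of length $M_0$. So this covariance is minimax over $\mathcal T$, and for $\lambda>\lambda_c$ no estimator is uniformly consistent.

## 6. Proofs

**Proof of Lemma 1.** Put $y=x^{b_n}$, $Z=(X-y)/\varepsilon$, $Q=\mathrm{Id}-\Pi$, $N=\operatorname{rank}Q$ and $\eta=\varepsilon+1/n$. The paths $y$ are uniformly Lipschitz. The inequalities of Gronwall and Burkholder give
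$$
\mathbb E\sup_t|Z_t|^4\le C,\qquad\mathbb E|Z_t-Z_u|^4\le C|t-u|^2. \tag{4}
$$
We have $Y=m^{b_n}+R+M$, where
$$
R_k=\frac{\sqrt n}\varepsilon\int_{t_{k-1}}^{t_k}\{b_n(y_t+\varepsilon Z_t)-b_n(y_t)\}\,dt,\qquad M_k=\sqrt n\int_{t_{k-1}}^{t_k}\sigma(X_t,\beta_n)\,dW_t .
$$
Let $\xi_k=\sqrt n\,\sigma(y_{t_{k-1}},\beta_n)(W_{t_k}-W_{t_{k-1}})$. By (4), $|R|=O_P(1)$ and $\|M_k-\xi_k\|_{L^4}\le C\eta$.

Let $f_n$ be uniformly bounded, uniformly Lipschitz functions with values in the symmetric matrices, converging uniformly to $f$. Let $F$ and $\Sigma$ be block diagonal, with blocks $f_n(X_{t_{k-1}})$ and $a(X_{t_{k-1}},\beta_n)$. Define $\bar F$ and $\bar\Sigma$ likewise with $y$ in place of $X$. We claim that
$$
Y^\top\Pi F\Pi Y-\operatorname{tr}(\Pi F\Sigma)=\sqrt n\,\mathcal N_n+O_P(B_n)+o_P(\sqrt n), \tag{5}
$$
where $\mathcal N_n\xrightarrow{d}N\big(0,\,2\int_0^1w\operatorname{tr}[(f(x_t)a(x_t,\beta_0))^2]\,dt\big)$.

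*1st step: removal of the drift.* If $v=(v_k)$ is a martingale difference sequence, then
$$
\mathbb E|Qv|^2=\sum_kQ_{kk}\mathbb E|v_k|^2\le N\max_k\mathbb E|v_k|^2. \tag{6}
$$
Both $M$ and $FM$ are such sequences, and $\|F-\bar F\|=O_P(\varepsilon)$. Hence, for non-random vectors $u=u_n$,
$$
u^\top F\Pi M=u^\top FM-(Q\bar Fu)^\top M-u^\top(F-\bar F)QM=O_P\big(|u|(1+\varepsilon\sqrt N)\big).
$$
By (F2) this is $O_P(|u|^2)+o_P(\sqrt n)$. We apply it to $u=\Pi m^{b_n}$.

Next, $R=\mathcal R_n(Z)$ for non-random, uniformly Lipschitz maps $\mathcal R_n:C[0,1]\to\mathbb R^{nd}$ with $\mathcal R_n(0)=0$. By (4) the laws of $Z$ are tight. Given $\gamma>0$, there are therefore finitely many functions $z_i$, independent of $n$, such that $Z$ lies within $\gamma$ of one of them with probability at least $1-\gamma$. On that event,
$$
|R^\top\Pi F\Pi M|\le\max_i|(\Pi\mathcal R_n(z_i))^\top F\Pi M|+C\gamma|M| .
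$$
The maximum is $o_P(\sqrt n)$ and $\mathbb E|M|^2\le Cn$. Letting $\gamma\to0$, we conclude that
$$
Y^\top\Pi F\Pi Y=M^\top\Pi F\Pi M+O_P(B_n)+o_P(\sqrt n).
$$

*2nd step: Gaussian replacement.* Write
$$
M^\top\Pi F\Pi M-\operatorname{tr}(\Pi F\Sigma)=\{M^\top FM-\operatorname{tr}(F\Sigma)\}-2(QFM)^\top QM+(QM)^\top FQM+\operatorname{tr}(QF\Sigma),
$$
and replace $(M,F,\Sigma)$ by $(\xi,\bar F,\bar\Sigma)$. By (6), applied also to $M-\xi$ and $FM-\bar F\xi$, the last three terms change by $O_P(\eta N)=o_P(\sqrt n)$. The change in the braces is a sum of $n$ adapted terms. Each has $L^2$ norm $O(\eta)$ and a conditional mean of $L^1$ norm $O(n^{-1}+\varepsilon n^{-1/2})$. This change is thus also $o_P(\sqrt n)$.

*3rd step: the Gaussian form.* The blocks of $\bar F$ and $\bar\Sigma$ are Lipschitz in time. So (F1) gives $\|[\Pi,\bar F]\|_2+\|[\Pi,\bar\Sigma]\|_2\le C$, where $[\cdot,\cdot]$ is the commutator. The mean of $\xi^\top\Pi\bar F\Pi\xi$ is
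$$
\operatorname{tr}(\Pi\bar F\bar\Sigma)-\operatorname{tr}(\Pi\bar FQ\cdot Q\bar\Sigma\Pi)=\operatorname{tr}(\Pi\bar F\bar\Sigma)+O(1).
$$
Its variance is $2\operatorname{tr}[(\Pi\bar F\Pi\bar\Sigma)^2]=2\operatorname{tr}[\Pi(\bar F\bar\Sigma)^2]+O(\sqrt n)$. The form is a sum of independent $\chi_1^2$ variables with bounded coefficients. Lyapunov's theorem and (F3) now give (5).

*4th step: conclusion.* Apply (5) with $f_n$ equal to $a^{-1}(\cdot,\beta)$ or one of its $\beta$-derivatives. Then $n^{-1}U_n$ and its derivatives converge in probability to
$$
U(\beta)=\int_0^1w\,\big\{\log\det a(x_t,\beta)+\operatorname{tr}[a^{-1}(x_t,\beta)a(x_t,\beta_0)]\big\}\,dt
$$
and its derivatives. The convergence is uniform in $\beta$, because each derivative of $n^{-1}U_n$ is bounded by $C(1+|\Pi Y|^2/n)=O_P(1)$. By [A2]$_w$, $\beta_0$ is the only minimizer of $U$, and the Hessian there is $2I(w)$. Hence $\hat\beta_n\to\beta_0$ in probability, and
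$$
\hat\beta_n-\beta_n=-\{2I(w)+o_P(1)\}^{-1}n^{-1}\partial U_n(\beta_n).
$$
For $u\in\mathbb R^q$, the quantity $-u\cdot\partial U_n(\beta_n)$ is the left side of (5) with $f_n=[a^{-1}(u\cdot\partial a)a^{-1}](\cdot,\beta_n)$. The limit variance in (5) is then $4u^\top I(w)u$. Both assertions follow. ∎

**Proof of Theorem 1.** The projection $Q$ has trace $p$ on each block, so $N\le np/\ell$. The sum in (F1) is at most $N(2\ell/n)^2\to0$. We also have $\varepsilon N\le\sqrt n\min(1,\varepsilon\sqrt n)/\kappa$, which gives (F2) in every case. Condition (F3) holds with $w\equiv1-\lim p/\ell$. This equals $1$ in cases 1 and 2, and $1/2$ in the last assertion.

By the chain rule, $\dot x^{b_n}$ is bounded in $C^s[0,1]$. On each block it lies within $C(\ell/n)^s$ of a polynomial of degree $\lceil s\rceil-1<p$. The integrals of this polynomial over $[t_{k-1},t_k]$ form a polynomial in $k$ of the same degree, which $\Pi$ annihilates. Hence
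$$
B_n\le C\varepsilon^{-2}(\ell/n)^{2s}\le C(p\kappa)^{2s}(nr_n+n^{-1}),
$$
and Lemma 1 applies. ∎

For the lower bounds we reduce the problem to a Gaussian one. Put $A_k=\nabla b_0(x_{t_{k-1}})$. Let $T$ be the linear map sending $(M_k)$ to the solution $(\zeta_k)$ of
$$
\zeta_k=M_k+n^{-1}A_k\sum_{j<k}\zeta_j .
$$
By the discrete Gronwall inequality, all $d\times d$ blocks of $T-\mathrm{Id}$ and $T^{-1}-\mathrm{Id}$ are $O(1/n)$. From now on put
$$
\Sigma(\beta)=\operatorname{diag}\big(a(x_{t_{k-1}},\beta)\big)_{k\le n},\qquad V(\beta)=T\Sigma(\beta)T^\top .
$$

**Lemma 2.** Assume [A1] and [A3].

1. For every smooth $\varphi:[0,1]\to\mathbb R^d$ with $\varphi(0)=0$ and $\|\varphi\|_{C^2}$ small enough, there is a drift $b_\varphi$ with path $x+\varphi$. For each $s\ge1$ it satisfies $\|b_\varphi-b_0\|_{C^s}\le C_s\|\varphi\|_{C^{s+1}}$ whenever the last norm is at most $1$.
2. Suppose that $n\varepsilon\to0$, $\|b_n-b_0\|_{C^1}\to0$ and $\sqrt n\sup_t|x_t^{b_n}-x_t|\to0$. Then, uniformly in $\beta$, the law of $Y$ under $P_{b_n,\beta}$ is at total variation distance $o(1)$ from $N(m^{b_n},V(\beta))$.

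**Proof.** (1) An injective solution of an autonomous equation has non-zero velocity, so $x$ is a smooth embedded arc. Choose a smooth compactly supported $\tau:\mathbb R^d\to\mathbb R$ with $\tau(x_t)=t$. For $y=x+\varphi$, the function $\vartheta=\tau\circ y$ has derivative in $[1/2,2]$. Set
$$
f=\{\dot\varphi+b_0(x)-b_0(x+\varphi)\}\circ\vartheta^{-1}.
$$
Extend $f$ from $[0,\vartheta(1)]$ to $\mathbb R$ by an extension operator bounded on every $C^s$, and let $b_\varphi=b_0+f\circ\tau$. Then $b_\varphi(y_t)=\dot y_t$, and the chain rule gives the bounds.

(2) Put $y=x^{b_n}$ and $Z=(X-y)/\varepsilon$. Let $Z'$ start at $0$ and solve
$$
dZ'_t=A_kZ'_{t_{k-1}}\,dt+\sigma(y_t+\varepsilon Z'_t,\beta)\,dW_t,\qquad t\in[t_{k-1},t_k].
$$
Both processes satisfy (4). Evaluated along $Z$, their drifts differ by at most
$$
(o(1)+C\varepsilon|Z_t|)|Z_t|+C|Z_t-Z_{t_{k-1}}| .
$$
By Girsanov's theorem the Kullback–Leibler divergence of their laws tends to zero, so we may replace $Z$ by $Z'$. Then $Y=m^{b_n}+TM$, where $M_k=\sqrt n\int_{t_{k-1}}^{t_k}\sigma(y_t+\varepsilon Z_t',\beta)\,dW_t$.

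Put $\bar a_k=n\int_{t_{k-1}}^{t_k}a(y_t,\beta)\,dt$. We claim that
$$
\mathbb E\,\big\|\operatorname{Law}(M_k\mid\mathcal F_{t_{k-1}})-N(0,\bar a_k)\big\|_{TV}\le C\varepsilon. \tag{7}
$$
To prove this we iterate a freezing argument of the kind used in [4]. Rescale time to write $M_k=\int_0^1(\bar\sigma_u+e_u)\,d\bar W_u$, with $\bar\sigma_u=\sigma(y_{t_{k-1}+u/n},\beta)$. By [A1] and (4),
$$
\|e_0\|_{L^2}\le C\varepsilon,\qquad\|e_u-e_v\|_{L^2}\le C\varepsilon|u-v|^{1/2}.
$$
Let $u_j=1-2^{-j}$ and $M^{(j)}=\int_0^1(\bar\sigma_u+e_{u\wedge u_j})\,d\bar W_u$. The integrand is within $C/n$ of a value of $\sigma$, so it is uniformly non-degenerate.

Given the past up to $u_{j+1}$, both $M^{(j)}$ and $M^{(j+1)}$ are Gaussian. Their covariances are at least $c2^{-j}\mathrm{Id}$ and differ by at most $C2^{-j}|e_{u_{j+1}}-e_{u_j}|$. Their means differ by $\int_{u_j}^{u_{j+1}}(e_u-e_{u_j})\,d\bar W_u$. The expected total variation distance between them is therefore at most $C\varepsilon2^{-j/2}$.

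Given $\mathcal F_{t_{k-1}}$, the variable $M^{(0)}$ is centred Gaussian with covariance within $C|e_0|$ of $\bar a_k$. Moreover $M^{(j)}\to M_k$ in $L^2$. Summing over $j$ and using the lower semicontinuity of total variation gives (7).

Summing (7) over $k$, we find that the law of $M$ is within $Cn\varepsilon$ of $\bigotimes_kN(0,\bar a_k)$. Replacing each $\bar a_k$ by $a(x_{t_{k-1}},\beta)$ costs at most $Cn(n^{-1}+\sup|y-x|)^2=o(1)$ in Kullback–Leibler divergence. ∎

**Proof of Theorem 2.** Put $\varrho=c_0\min(r_n,n^{-\gamma})$ and $\Sigma^*=\Sigma(\beta_0)+C_1\varrho\,\mathrm{Id}$, where $C_1$ is a Lipschitz constant of $a$ in $\beta$. For $\beta\in\{\beta_0,\beta_n\}$, the matrix $\Xi_\beta=(\Sigma^*-\Sigma(\beta))^{1/2}$ is block diagonal with norm at most $C\sqrt\varrho$.

Choose an integer $\nu$ with $(\nu+1)\gamma>2$. Gauss–Hermite quadrature provides a finitely supported law whose first $\nu$ moments are those of $N(0,1)$. Let $\omega\in\mathbb R^{nd}$ have independent coordinates with this law. Put $v=T\Xi_\beta\omega$, so that $\max_k|v_k|\le C\sqrt\varrho$. Fix $\chi\in C_c^\infty(0,1)$ with integral $1$, and define $\varphi$ by $\varphi(0)=0$ and
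$$
\dot\varphi(t)=\varepsilon\sqrt n\sum_kv_k\,\chi(nt-k+1).
$$
Then
$$
\|\varphi\|_{C^{s+1}}\le C\sqrt{c_0},\qquad\|\varphi\|_{C^2}\le Cn^{1-s},\qquad\sup|\varphi|\le Cn^{-s}.
$$
For small $c_0$, Lemma 2(1) shows that the law of $b_\varphi$ is a prior of the required kind. Also $m^{b_\varphi}=m^{b_0}+v$ and $n\varepsilon\to0$.

By Lemma 2(2), the mixture law of $T^{-1}(Y-m^{b_0})$ is within $o(1)$ of the law of $\Xi_\beta\omega+N(0,\Sigma(\beta))$. The latter has independent blocks. In each block, expand the translated Gaussian density in $L^1$ to order $\nu$. Since the moments match, replacing $\omega$ by a standard normal vector costs at most $Cn\varrho^{(\nu+1)/2}=o(1)$ in total. Both mixtures are therefore within $o(1)$ of $N(0,\Sigma^*)$, which proves the confounding.

Finally take $\gamma=1/2$. Since $\liminf\sqrt n\,r_n>0$, the sequence $\beta_0+u/\sqrt n$ is confounded with $\beta_0$ for some $u\ne0$. A common limit law would be invariant under translation by $u$, which is impossible. ∎

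**Proof of Proposition 1.** Give $\mathcal M$ the weak topology of $L^2$. It is compact, with metric $\sup_t|\int_0^t(\mu-\mu')|$. The function $g(t,u)+\log|t-u|$ is smooth on $[0,1]^2$, so $G$ is a compact operator and $\mathcal E_\lambda$ is continuous. Green energy is strictly positive definite [15, Section II.5], so $\mathcal E_\lambda$ is strictly convex. Thus the minimizer exists, is unique, and is characterized by
$$
G\mu\le\lambda\ \text{ a.e. on }\{\mu>0\},\qquad G\mu\ge\lambda\ \text{ a.e. on }\{\mu<1\}. \tag{8}
$$
The function $\mu\equiv0$ satisfies (8) when $\lambda=0$, and $\mu\equiv1$ satisfies it exactly when $\lambda\ge\lambda_c$.

For the last assertion we adapt the saturation principle of [3]. Let $\omega$ be the capacitary density of $[0,1]$, defined by $G\omega=1$ on $[0,1]$. In the half-plane coordinate $\psi=(1+\phi)/(1-\phi)$, the measure $\omega\,dt$ is a multiple of $\{(\psi^2-1)(\psi(1)^2-\psi^2)\}^{-1/2}d\psi$. Thus $\omega\to\infty$ at both endpoints.

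By (8), continuity and the maximum principle, $G\mu_\lambda\le G(\lambda\omega)$ on $D$, with equality almost everywhere on $\{\mu_\lambda<1\}$. De la Vallée Poussin's theorem [15, Section IV.4] states that if finite potentials satisfy $G\mu\le G\mu'$ on a domain, then $\mu'\le\mu$ on the set where they agree. Hence $\lambda\omega<1$ almost everywhere on $\{\mu_\lambda<1\}$. For $\lambda>0$ this excludes a neighbourhood of each endpoint. ∎

The next lemma links the matrix $\mathcal K$ to the energy problem.

**Lemma 3.** Define $\mathcal K$ by (2) with any $\theta=\theta_n>0$ such that $(2n)^{-1}\log\theta\to\lambda\in[0,\infty]$. Let $z_i$ be its eigenvalues and $\Pi$ its spectral projection for $[0,1]$.

1. Every interval $[z,2z]$, $z>0$, contains at most $C$ eigenvalues. In particular, $\sum_i\min(z_i,1/z_i)\le C$.
2. $\Pi$ satisfies (F1).
3. If $\lambda<\infty$, then $\Pi$ satisfies (F3) with $w=w_\lambda$.
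4. $\operatorname{tr}K^{-1}\le e^{2n\lambda_c+O(\log n)}$. If $\lambda>\lambda_c$, then $\operatorname{tr}\mathcal K^{-1}\to0$.

**Proof.** Write $\phi_k=\phi(t_k)$. For $S\subset\{1,\dots,n\}$, Cauchy's determinant formula gives the principal minor
$$
\det K_S=\prod_{k\in S}\frac{\phi_k^2}{1-\phi_k^2}\cdot\exp\Big(-\sum_{j,k\in S,\ j\ne k}g(t_j,t_k)\Big). \tag{9}
$$
In particular, $K$ and $\mathcal K$ are positive definite.

(1) Let $\psi_k=(1+\phi_k)/(1-\phi_k)$ and $\Psi=\operatorname{diag}(\psi_k)$, so that $\mathrm{Id}\le\Psi\le C\,\mathrm{Id}$. Direct calculation gives $\Psi K+K\Psi=vv^\top$ with $v_k=\sqrt2\,\phi_k/(1-\phi_k)$. Moreover $\Delta\Psi\Delta^{-1}=\Psi+E$, where $E_{kj}=(\psi_k-\psi_{k-1})1_{j<k}$ and so $\|E\|_2\le C$. Therefore
$$
(\Psi+E)\mathcal K+\mathcal K(\Psi+E)^\top=uu^\top,\qquad u=\sqrt\theta\,\Delta v .
$$
Write this identity in an orthonormal eigenbasis of $\mathcal K$ and divide its $(i,j)$ entry by $z_i+z_j$. We obtain
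$$
\Psi=\mathcal C+E',\qquad\mathcal C_{ij}=\frac{u_iu_j}{z_i+z_j},\qquad\|E'\|_2\le2\|E\|_2 .
$$
Thus $\|\mathcal C\|\le C$, and
$$
\mathcal C_{ij}^2=\mathcal C_{ii}\,\mathcal C_{jj}\,\frac{4z_iz_j}{(z_i+z_j)^2}. \tag{10}
$$
Let $J=\{i:z_i\in[z,2z]\}$. On $J\times J$ the fraction in (10) is at least $8/9$. Hence
$$
\tfrac89\Big(\sum_{i\in J}\mathcal C_{ii}\Big)^2\le\sum_{i,j\in J}\mathcal C_{ij}^2\le C|J| .
$$
On the other hand, $\Psi\ge\mathrm{Id}$ gives $\sum_{i\in J}\mathcal C_{ii}\ge|J|-C|J|^{1/2}$. It follows that $|J|\le C$.

(2) By (10) and (1),
$$
\|[\Pi,\mathcal C]\|_2^2=2\sum_{z_i\le1<z_j}\mathcal C_{ij}^2\le C\sum_{z_i\le1<z_j}z_i/z_j\le C .
$$
Back in the standard basis, $\sum_{j,k}\Pi_{jk}^2(\psi_j-\psi_k)^2=\|[\Pi,\Psi]\|_2^2\le C$. Since $|\psi_j-\psi_k|\ge c|t_j-t_k|$, (F1) follows.

(3) Let $\mu_S\in\mathcal M$ be the indicator of $\bigcup_{k\in S}(t_{k-1},t_k]$. For $j\ne k$, the average of $g$ over the cell $(j,k)$ differs from $g(t_j,t_k)$ by $O(1/|j-k|)$. The average over a diagonal cell is $O(\log n)$, and $\phi_k\ge c/n$. So (9) gives, uniformly in $S$,
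$$
\theta^{|S|}\det K_S=\exp\{-n^2\mathcal E_\lambda(\mu_S)+o(n^2)\}. \tag{11}
$$

The matrix $K$ is the Gram matrix of the vectors $\Phi_k=(\phi_k^i)_{i\ge1}\in\ell^2$. With $\Phi_0=0$, it follows that
$$
\det\mathcal K_S=\theta^{|S|}\Big|\bigwedge_{k\in S}(\Phi_k-\Phi_{k-1})\Big|^2 .
$$
Expand the exterior product into at most $2^n$ terms. Each non-zero term is $\pm\bigwedge_{k\in S'}\Phi_k$, where $S'$ is obtained by moving some points of $S$ one step to the left. The distance between $\mu_{S'}$ and $\mu_S$ is at most $1/n$, and $\mathcal E_\lambda$ is uniformly continuous. So (11) yields
$$
\det\mathcal K_S\le\exp\{-n^2\mathcal E_\lambda(\mu_S)+o(n^2)\}. \tag{12}
$$

Next, $\det\Delta=1$ and $\|\Delta\|\le2$, and there are sets $S_n$ with $\mu_{S_n}\to\mu_\lambda$ weakly. Hence
$$
\sum_S\det\mathcal K_S=\det(\mathrm{Id}+\mathcal K)\ge4^{-n}\det(\mathrm{Id}+\theta K)\ge\exp\{-n^2\mathcal E_\lambda(\mu_\lambda)+o(n^2)\}. \tag{13}
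$$

Draw a random set $S$ with probability proportional to $\det\mathcal K_S$. There are only $2^n$ sets, and $\mu_\lambda$ is the unique minimizer on the compact set $\mathcal M$. Thus (12) and (13) show that $\mu_S\to\mu_\lambda$ in probability. By Cramer's rule,
$$
P(k\notin S)=[(\mathrm{Id}+\mathcal K)^{-1}]_{kk}.
$$
So the limit in (F3) holds for $(\mathrm{Id}+\mathcal K)^{-1}$, with $w=1-\mu_\lambda$. By (1), this matrix differs from $\Pi$ by $O(1)$ in trace norm, and (F3) follows.

(4) Cramer's rule and (9) give
$$
(K^{-1})_{kk}\le Cn^2\exp\Big(2\sum_{j\ne k}g(t_j,t_k)\Big)\le e^{2n\lambda_c+O(\log n)}.
$$
Since $\|\Delta^{-1}\|\le n$, we have $\operatorname{tr}\mathcal K^{-1}\le n^2\theta^{-1}\operatorname{tr}K^{-1}$. ∎

**Proof of Theorem 3.** Lemma 3 gives (F1) and (F3). Since $\|\mathcal K\|\le Cn\theta$, it also gives $\operatorname{rank}(\mathrm{Id}-\Pi)\le C\log(n/\varepsilon)$, and hence (F2). Let $\Phi$ be the matrix with rows $\Phi_k$, and let $\mathbf c=(c_i)_{i\ge1}$ be the coefficients of $x^{b_n}$ in powers of $\phi$. Then $m^{b_n}=\sqrt\theta\,\Delta\Phi\mathbf c$, so
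$$
B_n\le\|\Pi\mathcal K\Pi\|\,\|x^{b_n}\|_D^2=O(1).
$$
Lemma 1 completes the proof. ∎

**Proof of Theorem 4.** *1st step: the prior.* Let $\gamma_i$ be independent standard normal vectors in $\mathbb R^d$, and put
$$
\varphi=e^{-\sqrt n}\sum_{i=1}^{n^2}\gamma_i\phi^i. \tag{14}
$$
The event $\max_i|\gamma_i|\le n$ has probability tending to one. On it, $\|\varphi\|_D+\|\varphi\|_{C^2}\le e^{-\sqrt n/2}$ for large $n$, so $b_\varphi\in\mathcal B$. For every $\beta$ we take as prior the law of $b_\varphi$ conditioned on this event.

Define $\mathcal K$ with $\theta=e^{-2\sqrt n}n\varepsilon^{-2}$, which satisfies the hypothesis of Lemma 3. Before conditioning, the normalized increments of $\varphi$ have law $N(0,\theta\Delta K'\Delta^\top)$, where $K'_{jk}=\sum_{i\le n^2}\phi_j^i\phi_k^i$. By Lemma 3(4),
$$
0\le K-K'\le Cn\,\phi(1)^{2n^2}\mathrm{Id}\le e^{-cn^2}K .
$$
So this law is within $o(1)$ of $N(0,\mathcal K)$ in total variation. By Lemma 2(2), uniformly in $\beta$, the mixture law of $Y-m^{b_0}$ is within $o(1)$ of
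$$
N(0,\Gamma(\beta)),\qquad\Gamma(\beta)=V(\beta)+\mathcal K. \tag{15}
$$
If $\lambda>\lambda_c$, then $\|\mathcal K^{-1/2}V(\beta)\mathcal K^{-1/2}\|_2\le C\operatorname{tr}\mathcal K^{-1}\to0$. All the laws (15) are then within $o(1)$ of $N(0,\mathcal K)$, which proves assertion 3.

*2nd step: the information in (15).* Let $\lambda<\infty$, put $Q=\mathrm{Id}-\Pi$, and evaluate all matrices at $\beta_0$. Write $A\approx A'$ if $\|A-A'\|_2=O(1)$. Since $T\approx\mathrm{Id}$, we have $V\approx\Sigma$ and $\partial_i\Gamma\approx\partial_i\Sigma$. By Lemma 3(1), $\mathcal K\Pi\approx0$ and $\mathcal K^{-1}Q\approx0$. By Lemma 3(2), $\Pi$ commutes with $\Sigma^{\pm1}$ and $\partial_i\Sigma$ up to $\approx$. Since $\|\Gamma^{-1}\|\le C$,
$$
\Gamma^{-1}Q=(\mathrm{Id}-\Gamma^{-1}V)\mathcal K^{-1}Q\approx0,\qquad\Gamma\Pi\Sigma^{-1}=V\Pi\Sigma^{-1}+\mathcal K\Pi\Sigma^{-1}\approx\Pi .
$$
Thus $\Gamma^{-1}\approx\Gamma^{-1}\Pi\approx\Pi\Sigma^{-1}$. By Lemma 3(3),
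$$
\frac1{2n}\operatorname{tr}(\Gamma^{-1}\partial_i\Gamma\,\Gamma^{-1}\partial_j\Gamma)=\frac1{2n}\operatorname{tr}(\Pi\,\Sigma^{-1}\partial_i\Sigma\,\Sigma^{-1}\partial_j\Sigma)+O(n^{-1/2})\to I^{ij}(w_\lambda).
$$

*3rd step: local asymptotic normality.* Put $E_u=n^{-1/2}\Gamma^{-1/2}(u\cdot\partial\Gamma)\Gamma^{-1/2}$. Then $\|E_u\|=O(n^{-1/2})$ and $\frac12\|E_u\|_2^2\to u^\top I(w_\lambda)u$. In operator norm,
$$
\Gamma^{-1/2}\,\Gamma(\beta_0+u/\sqrt n)\,\Gamma^{-1/2}=\mathrm{Id}+E_u+O(1/n).
$$
Under $\beta_0$, the log-likelihood ratio in (15) therefore equals
$$
\tfrac12(\xi^\top E_u\xi-\operatorname{tr}E_u)-\tfrac14\|E_u\|_2^2+o_P(1),
$$
with $\xi$ standard normal. The first term is linear in $u$ and converges in law to $N(0,u^\top I(w_\lambda)u)$. So (15) is locally asymptotically normal with information $I(w_\lambda)$. If $I(w_\lambda)u=0$, the likelihood ratio tends to one, which gives assertion 2.

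The Hájek–Le Cam theorem [17, Theorem 3.11.5] bounds the local asymptotic minimax risk of a locally asymptotically normal family with non-singular information $I$ from below by $\int\mathcal L\,dN(0,I^{-1})$. Since $\mathcal L$ is bounded, this bound passes from (15) to the mixtures. A mixture risk is at most the supremum of the risks over $\mathcal B$. This proves assertion 1. ∎

**Proof of Theorem 5.** We use the 4th step of the proof of Lemma 1. If $\beta_0\notin\mathcal V$, then $\Lambda_n/n\to\min_{\Theta\cap\mathcal V}U-U(\beta_0)>0$ in probability. If $\beta_0\in\mathcal V$, the restricted minimizer is also consistent. Uniformly on shrinking neighbourhoods of $\beta_0$,
$$
U_n(\beta)-U_n(\hat\beta_n)=n(\beta-\hat\beta_n)^\top\{I(w)+o_P(1)\}(\beta-\hat\beta_n).
$$
Hence $\Lambda_n$ converges in law to the squared distance, in the metric $I(w)$, from an $N_q(u,I(w)^{-1})$ vector to $\mathcal V$. This is the stated law. ∎

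**Proof of Proposition 2.** Shift the time interval to $[-1/2,1/2]$ and put $k(z)=\cosh(\pi z/H)$. For $0<r<1/2$ and $0<\operatorname{Im}z<H$, define
$$
\zeta(z)=\sqrt{\frac{k(r)-k(z)}{k(1/2)-k(r)}},\qquad F(z)=1-\frac2\pi\arctan\zeta(z)=\frac2\pi\arctan\frac1{\zeta(z)} .
$$
The radicand avoids $(-\infty,0]$, so $\operatorname{Re}\zeta>0$ and $F$ is holomorphic. The function $F$ decays exponentially at infinity. It is continuous up to the boundary, apart from logarithmic singularities at $\pm1/2$, and it is real on $\operatorname{Im}z=H$.

Write $F=\mu+i\nu$ on the real axis. Then $\mu=0$ outside $[-1/2,1/2]$, and inside this interval $1-\mu$ is the shifted function (3). Moreover $\nu=0$ on $(-r,r)$. On $(r,1/2)$ we have $\zeta=-i|\zeta|$ with $|\zeta|<1$, so $\nu>0$ there.

Use the Fourier transform $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$. By Cauchy's theorem, the transform of $F(\cdot+iH)$ is $e^{-H\omega}(\hat\mu+i\hat\nu)$. Since $F(\cdot+iH)$ is real, the transform also equals $e^{H\omega}(\hat\mu-i\hat\nu)$. Thus $i\hat\nu=\tanh(H\omega)\hat\mu$. The transform of $\log\coth(\pi|t|/4H)$ is $\pi\tanh(H\omega)/\omega$, and therefore
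$$
(G\mu)'=-\pi\nu .
$$
So the even function $G\mu$ is constant on $[-r,r]$ and smaller on $r<|t|\le1/2$, where $\mu=1$. This is (8) with $\lambda=G\mu(0)$.

As $r$ increases from $0$ to $1/2$, the function $\mu$ decreases continuously from $1$ to $0$ at each interior point. Hence $G\mu(0)$ decreases continuously and strictly from $\lambda_c$ to $0$. ∎

**Proof of Corollary 1.** By Cauchy's estimates, the drifts in $\mathcal T$ are uniformly Lipschitz on $\mathbb R^d$. By Picard's theorem, each path extends to the disc of radius $H$ around every real time, and hence to $D$, with $|\dot x^b|\le M_0$. Thus $|x^b_t-x_0|\le M_0|t|$ on $D$. The function $t=(4H/\pi)\operatorname{artanh}\phi$ has finite Hardy norm, so $\sup_{\mathcal T}\|x^b\|_D<\infty$.

By Montel's theorem, every sequence in $\mathcal T$ has a subsequence that is admissible for some limit drift. The matrix $I(w_\lambda)=(\int w_\lambda)I_\sigma$ does not depend on that limit, and [A2]$_{w_\lambda}$ holds because $w_\lambda\not\equiv0$. Theorem 3 now gives the uniform convergence.

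For the lower bounds, take $x_0=0$ and $b_0=M_0e_1$ without loss of generality. We must place the prior inside $\mathcal T$. With $\varphi$ as in (14), put
$$
y(t)=M_nte_1+\varphi(t),\qquad M_n=M_0(1-n^{-3}).
$$
On the strip $|\operatorname{Im}t|\le H+n^{-2}$ we have $|\phi|\le1+Cn^{-2}$ and $|\phi'|\le C$. Hence, on the event $\max_i|\gamma_i|\le n$, the bound $|\varphi|+|\dot\varphi|\le e^{-\sqrt n/2}$ holds throughout this strip for large $n$.

For $|\operatorname{Im}z_1|<R_0$, the map $t\mapsto(z_1-\varphi_1(t))/M_n$ is a contraction of this strip into itself. Its fixed point $t(z_1)$ is holomorphic in $z_1$ and real for real $z_1$. Set $b(z)=\dot y(t(z_1))$. Then $|b|\le M_n+e^{-\sqrt n/2}\le M_0$, so $b\in\mathcal T$. Its path is $y$, and both $\|b-b_0\|_{C^1}$ and $\sup_{[0,1]}|y-x|$ are $O(n^{-3})$.

Lemma 2(2) applies, and the mixture is again within $o(1)$ of (15), up to a known shift. The rest of the proof of Theorem 4 is unchanged. ∎
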